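# Large sample covariance matrices under nonlinear and coordinate-dependent centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z=\Theta+T^{1/2}X$ be a $p\times n$ data matrix, where $X$ has i.i.d. standardized real entries with finite fourth moment, $\|T\|$ is bounded and $p/n\to c\in(0,\infty)$. Each row of $\Theta$ follows its own linear regression, with nonrandom regressors, $O(n)$ parameters in total and vanishing average leverage. We fit $\Theta$ by any estimator of quadratic risk $O(n)$ that can be approximated by Lipschitz functions of coordinatewise scores. We show that smooth eigenvalue statistics of the sample covariance matrices of the residuals and of the errors differ asymptotically by a nonrandom amount. This amount is given by one determinant built from second moments of the residuals. Known central limit theorems therefore transfer to residuals with an explicit correction. Pan's theorem is the case of the sample mean. For least squares with a fixed number of regressors per row, we determine exactly when the usual correction by degrees of freedom remains valid.

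*Keywords:* Central limit theorem; Linear spectral statistics; Residuals; Substitution principle; Perturbation determinant

## 1. Introduction

Let $X=(X_{ij})$ be a $p\times n$ matrix of i.i.d. real variables with mean zero, variance one and finite fourth moment. Let $T=T_n$ be nonrandom and non-negative definite, and put $Y=T^{1/2}X$. We observe $Z=(s_1,\dots,s_n)=\Theta+Y$, where $\Theta$ is nonrandom and unknown. For an estimator $\hat\Theta$ write $\Delta=\hat\Theta-\Theta$ and $\hat Y=Z-\hat\Theta=Y-\Delta$. This paper compares the eigenvalues of

$$S=\frac1nYY^T\qquad\text{and}\qquad \hat S=\frac1n\hat Y\hat Y^T .$$

Suppose that $c_n=p/n\to c\in(0,\infty)$ and that $\|T\|$ is bounded. Let $H_n$ be the empirical spectral distribution of $T$ and $F_{c_n,H_n}$ the associated Marčenko–Pastur law. Its companion Stieltjes transform $\underline m_n(z)$, $z\in\mathbb C^+$, is the solution in $\mathbb C^+$ of

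$$\underline m_n\Big(\frac1n\operatorname{tr}TR-z\Big)=1,\qquad R=R(z)=(I+\underline m_nT)^{-1}.\tag{1.1}$$

First consider $S$, which requires a known mean. Assume that $H_n\to H$ weakly, and let $\underline m=\lim\underline m_n$. With $A_s(z)=T(I+\underline m(z)T)^{-s}$, assume also that

$$\frac1p\sum_{i=1}^pA_1(z_1)_{ii}A_1(z_2)_{ii}\to h_1(z_1,z_2),\qquad \frac1p\sum_{i=1}^pA_1(z)_{ii}A_2(z)_{ii}\to h_2(z).\tag{1.2}$$

Take finitely many functions $g$ that are analytic near the interval

$$\mathcal I=\big[\liminf\lambda_{\min}(T)I_{(0,1)}(c)(1-\sqrt c)^2,\ \limsup\lambda_{\max}(T)(1+\sqrt c)^2\big].$$

By Bai and Silverstein [2] and Pan and Zhou [12, Theorem 1.4], the variables $\operatorname{tr}g(S)-p\int g\,dF_{c_n,H_n}$ converge jointly to Gaussian variables $X_g$ with

$$EX_g=-\frac c{2\pi i}\oint g(z)\,\underline m^3\Big[\frac1{\phi^2}\int\frac{t^2\,dH(t)}{(1+t\underline m)^3}+\frac{\kappa_4h_2(z)}{\phi}\Big]dz,\tag{1.3}$$

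$$\operatorname{Cov}(X_{g_1},X_{g_2})=-\frac1{4\pi^2}\oint\!\oint g_1(z_1)g_2(z_2)\Big[\frac{2\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}+c\kappa_4\frac{\partial^2\big(\underline m(z_1)\underline m(z_2)h_1\big)}{\partial z_1\partial z_2}\Big]dz_1dz_2.\tag{1.4}$$

Here $\kappa_4=EX_{11}^4-3$, $\phi=1-c\int \underline m^2t^2(1+t\underline m)^{-2}dH(t)$, and the contours are disjoint and enclose $\mathcal I$. Najim and Yao [10] obtained a Gaussian approximation that needs neither (1.2) nor analyticity.

Secondly, let every observation be centered by the sample mean $\bar s$. Pan [11, Theorem 1] proved that (1.4) is unchanged while (1.3) acquires an extra term. Zheng, Bai and Yao [19] showed that this term is absorbed by replacing $n$ with $n-1$, which they called the substitution principle. Least squares with one design common to all coordinates gives a separable matrix $n^{-1}Y(I-P)Y^T$. Separable matrices are treated by Bai, Li and Pan [1], and for general fourth moments by Ren, Han, Yang and Chen [14].

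Thirdly, other centerings have been studied for particular statistics. Li, Wang, Yao and Zhou [9] found the effect of the spatial median on the spatial-sign covariance matrix. In their model with independent components, that estimator is asymptotically equivalent to $\bar s$. For least squares with a separate design in each coordinate, Pesaran, Ullah and Yamagata [13] and Huang, Li and Yao [8] studied traces of low powers of the residual correlation matrix under independence of the coordinates.

We give one formula for general $T$, all smooth test functions, separate designs and nonlinear estimators. In this setting $\hat Y$ need not have independent rows or independent columns, and $\hat S-S$ may have full rank.

Let $P_1,\dots,P_p$ be nonrandom orthogonal projections of $\mathbb R^n$, the hat matrices of the $p$ regressions. Let $\mathcal V$ be the space of $p\times n$ matrices whose $i$th row lies in the range of $P_i$, with the Frobenius norm, and let $\mathcal P$ be the orthogonal projection onto it. We assume $\Theta,\hat\Theta\in\mathcal V$. An *$L$-score* is a matrix $\mathcal P\psi(Y)$, where $\psi(Y)=(\psi_{ij}(Y_{ij}))$ and each $\psi_{ij}:\mathbb R\to\mathbb R$ is $L$-Lipschitz. Define

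$$D_n(z)=\det\Big[\underline m_n(z)\Big(\frac1nE\big[\hat Y^TR(z)\hat Y\big]-zI_n\Big)\Big],\tag{1.5}$$

$$\delta_n(g)=-\frac1\pi\lim_{\eta\downarrow0}\int g(x)\,\Im\frac{D_n'}{D_n}(x+i\eta)\,dx,\qquad g\in C_c^\infty(\mathbb R).\tag{1.6}$$

Section 2.8 shows that, under the conditions below, $\delta_n$ is a distribution supported in a fixed bounded interval. It therefore acts on every $g\in C^\infty(\mathbb R)$. If $D_n$ is analytic and zero-free off an interval near which $g$ is analytic, then $\delta_n(g)=\frac1{2\pi i}\oint gD_n'/D_n\,dz$.

**Theorem 1.** *Assume the following.*

(1) *The $X_{ij}$ are i.i.d. and real, with a fixed law such that $EX_{11}=0$, $EX_{11}^2=1$ and $EX_{11}^4<\infty$.*

(2) *$p/n\to c\in(0,\infty)$ and $\sup_n\|T_n\|<\infty$.*

(3) *$\dim\mathcal V=O(n)$, and the leverages $\ell_j=\max_i(P_i)_{jj}$ satisfy $\sum_{j\le n}\ell_j=o(n)$.*

(4) *$E\|\Delta\|_F^2=O(n)$. Moreover, for every $\varepsilon>0$ there are constants $L,q$ such that, for all large $n$,*
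$$E\big\|\Delta-\Phi\big(\mathcal P\psi^{(1)}(Y),\dots,\mathcal P\psi^{(q)}(Y)\big)\big\|_F^2\le\varepsilon n$$
*for some $L$-scores and some $L$-Lipschitz map $\Phi:\mathcal V^q\to\mathcal V$. The scores and the map may depend on $n$ and $\Theta$.*

*Then:*

(a) *For every $z\in\mathbb C^+$,*
$$\frac{\det(\hat S-zI)}{\det(S-zI)}-D_n(z)\xrightarrow{\text{i.p.}}0.\tag{1.7}$$
*For every real $g\in C^\infty(\mathbb R)$, the sequence $\delta_n(g)$ is bounded and*
$$\operatorname{tr}g(\hat S)-\operatorname{tr}g(S)-\delta_n(g)\xrightarrow{\text{i.p.}}0.\tag{1.8}$$

(b) *Suppose also that $H_n\to H$, that (1.2) holds, and that the real functions $g_1,\dots,g_k\in C^\infty(\mathbb R)$ are analytic near $\mathcal I$. Then*
$$\Big(\operatorname{tr}g_l(\hat S)-p\int g_l\,dF_{c_n,H_n}-\delta_n(g_l)\Big)_{l\le k}$$
*converges weakly to the Gaussian vector with mean (1.3) and covariance (1.4).*

**Remark 1.** For centering by $\bar s$ we have $\ell_j=1/n$, $\Delta=\mathcal PY$ and $D_n=-z\underline m_n$. Denote the resulting correction by $\delta_n^0$. In the setting of (b) it converges to $\frac1{2\pi i}\oint g\,d\log(z\underline m)$, which is the last term of formula (1.8) in [11]. In this case the eigenvalues of $\hat S$ eventually lie in any neighbourhood of $\mathcal I$ [11, (1.6)–(1.7)], so the values of $g$ elsewhere do not matter. Thus (b) contains Theorem 1 of [11]. Part (a) uses neither (1.2) nor convergence of $H_n$, so it also transfers the results of [10] for smooth test functions.

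**Remark 2.** Suppose $\hat\Theta$ minimizes $\frac12\|Z-B\|_F^2+J_n(B)$ over $B\in\mathcal V$, where $J_n$ is proper, closed and convex on $\mathcal V$. Then $\hat\Theta$ is a 1-Lipschitz function of $\Theta+\mathcal PY$, and Condition (4) reduces to the risk bound. Ridge, lasso, group and nuclear norm penalties are of this kind. Condition (4) also admits estimators with discontinuous influence functions; see Corollary 1.

**Remark 3.** Neither the approximation in (4) nor the leverage condition in (3) can simply be deleted. Take $T=I$.

- Center by $\bar s+w$, where $w$ is a unit eigenvector of the mean-centered sample covariance matrix for its largest eigenvalue, or else for its smallest. Both choices have risk $O(n)$ and give the same $D_n$, by the computation in Section 3. Their values of $\operatorname{tr}\hat S^2$ differ by twice the spread of the eigenvalues.
- Use least squares with $P_1=I$ and all other $P_i=0$. The ratio in (1.7) equals $-z((S-zI)^{-1})_{11}$ and tends to $1/(1+\underline m)$, whereas $D_n\to\exp(-\underline m/(1+\underline m))$.

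For a common mean vector the determinant reduces to a scalar.

**Theorem 2.** *Let $P_i=n^{-1}\mathbf 1\mathbf 1^T$ for all $i$, $\Theta=\mu\mathbf 1^T$ and $\hat\Theta=\hat\mu\mathbf 1^T$, where $\hat\mu$ is a symmetric function of $s_1,\dots,s_n$. Under Conditions (1), (2) and (4),*
$$D_n(z)=\underline m_n(z)\big[E(\hat\mu-\bar s)^TR(z)(\hat\mu-\bar s)-z\big].\tag{1.9}$$
*Moreover, $\delta_n(g)-\delta_n^0(g)\to0$ for all smooth $g$ if and only if $E\|\hat\mu-\bar s\|^2\to0$.*

**Corollary 1.** *In the model of Theorem 2, assume (1), (2) and $T=I$. Suppose that*
$$\max_i\ nE\Big|\hat\mu_i-\mu_i-\frac1n\sum_j\psi(X_{ij})\Big|^2\to0$$
*for a fixed $\psi$ with $E\psi(X_{11})=0$ and $E\psi(X_{11})^2<\infty$. Then (4) holds and*
$$D_n(z)\to\nu-(1-\nu)z\underline m(z),\qquad \nu=E(\psi(X_{11})-X_{11})^2 .$$

For normal, Laplace and uniform entries with density $f$, the coordinatewise median has this expansion with $\psi=\operatorname{sign}/(2f(0))$ [4, 7]. The values of $\nu$ are $\pi/2-1$, $1/2$ and $1$, respectively. In the uniform case, median centering therefore gives the same limit theorem as a known mean.

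Finally, consider least squares. If all $P_i$ equal one projection of rank $k$, then $\delta_n=k\delta_n^0$. This is the correction for replacing $n$ by $n-k$ degrees of freedom, since $n\hat S$ is then Wishart for normal errors. The next result decides when it remains valid for separate designs.

**Theorem 3.** *Assume (1)–(3) and let $\hat\Theta=\mathcal PZ$. Then (4) holds and*
$$D_n(z)=\det\Big[I_n+\frac{\underline m_n}n\sum_{i,l}R_{il}T_{il}(P_iP_l-P_i-P_l)\Big].\tag{1.10}$$
*If every $P_i$ has the same fixed rank $k$, the following are equivalent.*

(i) *$\delta_n(g)-k\delta_n^0(g)\to0$ for all smooth $g$.*

(ii) *$\delta_n(g)-k\delta_n^0(g)\to0$ for $g(x)=x^2$.*

(iii) *$n^{-2}\sum_{i,l}T_{ii}T_{ll}\|P_i-P_l\|_F^2\to0$.*

**Remark 4.** For $T=I$, (1.10) becomes $\det(I-(1+z\underline m_n)\bar P)$ with $\bar P=p^{-1}\sum_iP_i$. For designs of rank $k$ with $\|\bar P\|\to0$, this tends to $e^{-k(1+z\underline m)}$ rather than $(-z\underline m)^k$. The traces $\operatorname{tr}P_iP_l$, which govern the case $g(x)=x^2$, already appear in the bias adjustment of [13].

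Sections 2, 3 and 4 prove Theorems 1, 2 and 3. Throughout, $C$ is a constant independent of $n$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral (or Euclidean), Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$.

## 2. Proof of Theorem 1

As in [11], we study the difference between the two matrices and leave the Gaussian limit to [2, 12]. We first replace $\Delta$ by a smooth function of bounded variables. It then splits into a part of bounded rank and a part of spectral norm $o(\sqrt n)$. The first contributes a finite determinant and the second an exponential factor. Their product is asymptotically (1.5).

### 2.1. Notation and a continuity estimate

Fix $z\in\mathbb C^+$. Put $\eta=\Im z$, $m=\underline m_n(z)$, $b=-zm$ and $Q=(bT-zI)^{-1}$, so that $bQ=mR$. Let $y_j$ be the $j$th column of $Y$, and let $Y_j$ be $Y$ with that column set to zero. The symbol $E_j$ denotes integration over the $j$th column of $X$ only. Following [2], define

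$$G=(S-zI)^{-1},\quad G_j=\Big(\frac{Y_jY_j^T}n-zI\Big)^{-1},\quad \beta_j=\frac1{1+y_j^TG_jy_j/n},\quad\tilde\beta_j=\frac1{1+\operatorname{tr}TG_j/n}.$$

The norms of $G,G_j,Q$ are at most $1/\eta$, and $|b|,|\beta_j|,|\tilde\beta_j|\le|z|/\eta$. We have

$$Gy_j=\beta_jG_jy_j,\qquad G-G_j=-\frac{\beta_j}nG_jy_jy_j^TG_j,\qquad G-Q=bQTG-\frac1n\sum_j\beta_jQy_jy_j^TG_j.\tag{2.1}$$

For $M$ independent of the $j$th column, the fourth moment gives

$$E_j|y_j^TMy_j-\operatorname{tr}TM|^2\le C\|M\|_F^2,\qquad\text{hence}\qquad E_j|\beta_j-\tilde\beta_j|^2\le C/n.\tag{2.2}$$

We also have, uniformly in $j$,

$$E|\beta_j-b|^2\to0,\qquad \|EG-Q\|+\|EG_j-Q\|\to0.\tag{2.3}$$

Indeed, the $\tilde\beta_j$ differ from one another by $O(1/n)$, and $n^{-1}\sum_j\beta_j=-zn^{-1}\operatorname{tr}(Y^TY/n-zI)^{-1}$. The latter is $b+o_P(1)$ by the Marčenko–Pastur theorem [16], applied along subsequences on which $H_n$ converges. With (2.2) this proves the first limit. For the second, test the last identity in (2.1) against nonrandom unit vectors and take expectations. Hölder's inequality allows $\beta_j$ to be replaced by $b$, and $\|E(G-G_j)\|=O(1/n)$.

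Introduce the linearization

$$\mathcal G=\begin{pmatrix}-zI&Y/\sqrt n\\ Y^T/\sqrt n&-I\end{pmatrix}^{-1}=\begin{pmatrix}G&GY/\sqrt n\\ Y^TG/\sqrt n&\underline G\end{pmatrix},\qquad [B]=\frac1{\sqrt n}\begin{pmatrix}0&B\\B^T&0\end{pmatrix},$$

where $\underline G=Y^TGY/n-I$. For bounded $z$ we have $\|\mathcal G\|\le C/\eta$, whatever the real matrix $Y$. For a random real $p\times n$ matrix $B$ put

$$\rho(B)=\det(I-\mathcal G[B]),\qquad K(B)=\frac bnE\big[B^TQB-Y^TQB-B^TQY\big].$$

By Schur's formula, $\rho(\Delta)$ is the ratio in (1.7). By (1.1), the matrix in (1.5) is $I+K(\Delta)$.

**Lemma 1.** *For nonrandom $B$, $E|\langle B,GY\rangle|^2\le C\|B\|_F^2$. For bounded $z$ the constant is at most polynomial in $1/\eta$.*

*Proof.* Let $w_j=Be_j$. Then $\langle B,GY\rangle=\sum_j\beta_jw_j^TG_jy_j$. Since $E\tilde\beta_jw_j^TG_jy_j=0$, (2.2) bounds the mean by $Cn^{-1/2}\sum_j\|w_j\|\le C\|B\|_F$.

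Next let $M_j=G_jY_jB^TG_j/n$. Then $\|M_j\|_F\le Cn^{-1/2}\|B\|_F$, $|\operatorname{tr}TM_j|\le C\|B\|_F$, and

$$\langle B,GY\rangle-\langle B,G_jY_j\rangle+\tilde\beta_j\operatorname{tr}TM_j=\beta_jw_j^TG_jy_j-\beta_jy_j^TM_jy_j+\tilde\beta_j\operatorname{tr}TM_j .$$

By (2.2) the right side has mean square at most $C(\|w_j\|^2+\|B\|_F^2/n)$. The Efron–Stein inequality over columns now bounds the variance. All constants used are polynomial in $1/\eta$. ∎

We use two facts from [17, Theorems 3.4 and 9.2]. The map $A\mapsto\det(I+A)$ is Lipschitz on trace norm balls. The map $A\mapsto e^{-\operatorname{tr}A}\det(I+A)$ is Lipschitz on Frobenius norm balls. In both cases the constants do not depend on the dimension.

**Lemma 2.** *Let $B,B'$ take values in a nonrandom space $\mathcal U$ of dimension at most $C_0n$. Suppose that $E\|B\|_F^2+E\|B'\|_F^2\le C_0n$ and $E\|B-B'\|_F^2\le\varepsilon^2n$. Then*
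$$\|K(B)-K(B')\|_1\le C\|bQ\|\varepsilon,\qquad \rho(B)-\rho(B')=O_P(\varepsilon),$$
*uniformly in $n,\varepsilon,B,B'$. In particular $\|K(B)\|_1\le C\|bQ\|$.*

*Proof.* Let $(B_a)$ be an orthonormal basis of $\mathcal U$. If $\|O\|\le1$, then $E|\langle B_a,QYO\rangle|^2\le C\|Q\|^2$. Hence $|E\langle B-B',QYO\rangle|\le C\|Q\|\varepsilon n$. By duality this bounds the trace norm of the linear terms in $K(B)-K(B')$. The quadratic term is bounded by the Cauchy–Schwarz inequality.

For $\rho$, note that $\operatorname{tr}\mathcal G[B]=\frac2n\langle B,GY\rangle$. Lemma 1, summed over $(B_a)$, gives $E|\operatorname{tr}\mathcal G[B]|\le C$ and $E|\operatorname{tr}\mathcal G[B-B']|\le C\varepsilon$. Also $\|\mathcal G[B]\|_F\le Cn^{-1/2}\|B\|_F$, and likewise for $B'$ and $B-B'$. The second fact from [17] completes the proof. ∎

### 2.2. Truncation and smoothing of the estimator

By Lemma 2, it suffices to prove (1.7) after changing $\Delta$ by a $\mathcal V$-valued matrix whose mean square is an arbitrarily small multiple of $n$. We now make several such changes. Until the end of Section 2.7, constants may depend on their accuracy.

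A *truncation* $X^\circ$ of $X$ has entries $X_{ij}I(|X_{ij}|\le A)$, centered and scaled to variance one, where $A$ is a large constant. Put $Y^\circ=T^{1/2}X^\circ$. If $\chi$ is a matrix with independent centered columns, then

$$E\|\mathcal P\chi\|_F^2=\sum_{i,j}(P_i)_{jj}E\chi_{ij}^2\le\dim\mathcal V\cdot\max_{i,j}E\chi_{ij}^2.\tag{2.4}$$

Replace $\Delta$ by the approximation in Condition (4), and center the scores by translating the argument of $\Phi$. By (2.4) we may mollify the functions $\psi_{ij}^{(a)}$ so that their second derivatives are uniformly bounded. We may also replace $Y$ by $Y^\circ$ inside them, recentering each time. The scores now form a vector $\zeta=\sum_j\zeta_j\in\mathcal V^q$, where $\zeta_j$ is a centered function of the $j$th column of $X$.

Let $X'$ be another $p\times n$ matrix. For $\alpha=(k,j)$, a superscript $\alpha$ means that $X_{kj}$ has been replaced by $X'_{kj}$, and $\partial_\alpha f=f^\alpha-f$. In pathwise bounds $X'$ is arbitrary; under expectations it is an independent copy of $X$. We use the Efron–Stein inequality $\operatorname{Var}f\le\frac12\sum_\alpha E|\partial_\alpha f|^2$ and the following exponential version [5, Theorem 6.7]: for real $f$,

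$$\sup_{X,X'}\sum_\alpha(\partial_\alpha f)^2\le s^2\quad\Longrightarrow\quad P(|f-Ef|>t)\le2e^{-t^2/2s^2}.\tag{2.5}$$

Write $T^{1/2}=(t_{ik})$, with columns $t_k$. For $B\in\mathcal V$, Taylor's formula gives

$$\langle B,\partial_{kj}\mathcal P\psi(Y^\circ)\rangle=(\partial_{kj}X^\circ_{kj})\sum_iB_{ij}\psi_{ij}'(Y^\circ_{ij})t_{ik}+O\Big(\sum_i|B_{ij}|t_{ik}^2\Big).$$

Both $(t_{ik})$ and $(t_{ik}^2)$ have bounded spectral norm, the latter because its row and column sums are bounded. The sum of squares over $k$ is therefore at most $C\|Be_j\|^2\le C\ell_j\|B\|_F^2$.

Consequently the Gram matrix of $(\partial_{kj}\zeta)_k$ has norm at most $C\ell_j$, and that of $(\partial_\alpha\zeta)_\alpha$ has norm at most $C$. Summing over an orthonormal basis of $\mathcal V$ also gives

$$\sum_k\|\partial_{kj}\zeta\|^2\le Cd_j,\qquad\text{where }d_j=\sum_i(P_i)_{jj},\quad \sum_jd_j=O(n).$$

By (2.5), applied to each coordinate, $E\|\zeta\|^4\le Cn^2$. The risk bound gives $\|\Phi(0)\|_F\le C\sqrt n$, so $E\|\Phi(\zeta)\|_F^4\le Cn^2$. We may thus compose $\Phi$ with the projection onto a ball whose radius is a large multiple of $\sqrt n$. Call the resulting $L$-Lipschitz map $F_0$.

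Let $\gamma$ be the law $N(0,\sigma^2I)$ on $\mathcal V^q$, for a small fixed $\sigma$, and let $N\sim\gamma$ be independent of $X$. Convolution with $\gamma$ moves an $L$-Lipschitz map by at most $L\sigma(q\dim\mathcal V)^{1/2}$. We may therefore assume that

$$\Delta=(F_1*\gamma)(\zeta),\qquad F_1=F_0*\gamma,\qquad\|\Delta\|_F\le C\sqrt n.\tag{2.6}$$

**Lemma 3.** *Let $f_0:\mathcal V^q\to\mathbb C$ be bounded and measurable, and let $f=f_0*\gamma$. If the Gram matrix of the vectors $(w_a)$ has norm $\theta\le C$, then for every $w$,*
$$\sum_a|f(w+w_a)-f(w)|^2\le C\theta\operatorname{Var}f_0(w+N).$$

*Proof.* Put $\mathcal E_a=\exp\big(\sigma^{-2}(\langle w_a,N\rangle-\|w_a\|^2/2)\big)-1$. Then
$$f(w+w_a)-f(w)=E\big[(f_0(w+N)-f(w))\mathcal E_a\big],\qquad E\mathcal E_a\mathcal E_{a'}=e^{\langle w_a,w_{a'}\rangle/\sigma^2}-1 .$$
The spectral norm is submultiplicative for Hadamard products. Hence the Gram matrix of $(\mathcal E_a)$ has norm at most $e^{\theta/\sigma^2}-1\le C\theta$, which gives the claim. ∎

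Lemma 3 and the Gaussian Poincaré inequality yield, for all $X,X'$ and all complex $B$,

$$\sum_k|\langle B,\partial_{kj}\Delta\rangle|^2\le C\ell_j\|B\|_F^2,\qquad\sum_\alpha|\langle B,\partial_\alpha\Delta\rangle|^2\le C\|\mathcal PB\|_F^2.\tag{2.7}$$

The Lipschitz property gives $\|\partial_\alpha\Delta\|_F\le C$ and $\sum_k\|\partial_{kj}\Delta\|_F^2\le Cd_j$. Therefore

$$E_j\|\Delta-E_j\Delta\|_F^2\le Cd_j,\qquad\sum_\alpha\|\partial_\alpha\Delta\|_F^4\le Cn.\tag{2.8}$$

By the same proofs, the first bounds in (2.7) and (2.8) hold for $F_1(w+\zeta_j)$ in place of $\Delta$, uniformly in $w$.

### 2.3. Concentration and decoupling

**Lemma 4.** *Put $\tau_\alpha=(X'_\alpha-X_\alpha)/\sqrt n$ and $\kappa=\max_\alpha\tau_\alpha^2+\max_k\sum_j\tau_{kj}^4+\max_j\sum_k\tau_{kj}^4$. For all $X,X'$ and every complex matrix $M$,*
$$\sum_\alpha|\operatorname{tr}M\partial_\alpha\mathcal G|^2\le C\kappa\|M\|_F^2 .$$
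*Moreover $E\kappa\to0$, and $\kappa\le C/n$ for bounded entries.*

*Proof.* Regard $t_k$ and $e_j$ as vectors in the first and second blocks of $\mathbb R^{p+n}$, and let $J=\tau_\alpha(t_ke_j^T+e_jt_k^T)$. Then
$$\partial_\alpha\mathcal G=-\mathcal GJ\mathcal G^\alpha=-\mathcal GJ\mathcal G+\mathcal GJ\mathcal G^\alpha J\mathcal G.\tag{2.9}$$
With $M'=\mathcal GM\mathcal G$, it follows that
$$|\operatorname{tr}M\partial_\alpha\mathcal G|\le C(|\tau_\alpha|+\tau_\alpha^2)\big(|t_k^TM'e_j|+|e_j^TM't_k|\big)+C\tau_\alpha^2\big(|t_k^TM't_k|+|e_j^TM'e_j|\big).$$
Squaring and summing gives the inequality. For any $A$, with $\xi=X_{11}'-X_{11}$,
$$E\max_k\sum_j\tau_{kj}^4\le A^4/n+c_nE\xi^4I(|\xi|>A).$$
So this term of $E\kappa$ tends to zero. The last term is treated in the same way, and the first is at most the square root of the second. ∎

**Lemma 5.** *Let $O$ be a nonrandom real $n\times n$ matrix with $\|O\|\le1$. Let $u,u'\in\mathbb R^n$ be nonrandom unit vectors, and put $v=\Delta u/\sqrt n$, $v'=\Delta u'/\sqrt n$. Then the variances of*
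$$n^{-1}\langle\Delta O,GY\rangle,\qquad v^TGv',\qquad u^T\underline Gu',\qquad n^{-1}\langle\Delta O,Q\Delta O\rangle$$
*tend to zero. Moreover $E\|n^{-1}\Delta^T\Delta-\Sigma\|_F^2\to0$, where $\Sigma=n^{-1}E\Delta^T\Delta$.*

*Proof.* Write each variable as $f(\mathcal G,\Delta)$ and split
$$\partial_\alpha f=[f(\mathcal G^\alpha,\Delta)-f(\mathcal G,\Delta)]+[f(\mathcal G^\alpha,\Delta^\alpha)-f(\mathcal G^\alpha,\Delta)].$$
The first bracket is $\operatorname{tr}M\partial_\alpha\mathcal G$, where $M$ does not depend on $\alpha$ and $\|M\|_F\le C$. It contributes $o(1)$ to the Efron–Stein sum, by Lemma 4.

Exchanging $X_\alpha$ and $X'_\alpha$ shows that the second bracket has the same mean square as $f(\mathcal G,\Delta^\alpha)-f(\mathcal G,\Delta)$. For the first variable, (2.7) and Lemma 1 bound its contribution by $Cn^{-2}E\|\mathcal P(GYO^T)\|_F^2=O(1/n)$. For the others, this difference is $\langle B,\partial_\alpha\Delta\rangle+O(\|\partial_\alpha\Delta\|_F^2/n)$ with $\|B\|_F\le Cn^{-1/2}$. Its contribution is $O(1/n)$ by (2.7) and (2.8).

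Finally, for $w\in\mathbb R^p$, (2.7) gives
$$\sum_\alpha\|(\partial_\alpha\Delta)^Tw\|^2\le C\sum_l\|\mathcal P(we_l^T)\|_F^2\le C\|w\|^2\sum_l\ell_l .$$
Taking the columns of $\Delta$ for $w$ yields $\sum_\alpha\|(\partial_\alpha\Delta)^T\Delta\|_F^2=o(n^2)$. With (2.8) and the Efron–Stein inequality, this proves the last assertion. ∎

Let $\mathcal G^\circ$ and $G_j^\circ$ be built from a truncation at level $A$, which may differ from the level in Section 2.2. Both $\|\mathcal G-\mathcal G^\circ\|$ and $\|G_j-G_j^\circ\|$ are at most $C\min(1,\|X-X^\circ\|/\sqrt n)$. By [18], $\|X-X^\circ\|/\sqrt n$ tends to $(1+\sqrt c)\|X_{11}-X^\circ_{11}\|_{L^2}$. Hence

$$\lim_{A\to\infty}\limsup_n\max_jE\big(\|\mathcal G-\mathcal G^\circ\|^2+\|G_j-G_j^\circ\|^2\big)=0.\tag{2.10}$$

The next lemma controls the dependence between the estimator and the resolvent. Its use of relative entropy follows the information bounds for selection bias of Russo and Zou [15].

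**Lemma 6.** *Let $\omega:\mathcal V^q\to\mathbb C^{p\times p}$ be measurable, with $\|\omega\|_1\le a_1$ and $\|\omega\|_F\le a_2$ everywhere. Put $\Omega=(\omega*\gamma)(\zeta-\zeta_j)$. For every $\varepsilon>0$ and all $n\ge n(\varepsilon)$, uniformly in $j$ and $\omega$,*
$$\|\operatorname{tr}(G_j-Q)\Omega\|_{L^2}\le\varepsilon a_1+C_\varepsilon a_2 .$$

*Proof.* By Jensen's inequality we may replace $\Omega$ by $\omega(W)$, where $W=\zeta-\zeta_j+N$. By (2.10), and by (2.3) for the truncated entries, replacing $G_j-Q$ by $G_j^\circ-EG_j^\circ$ costs at most $\varepsilon a_1$ for a suitable truncation level.

Let $f(X,w)=\operatorname{tr}(G_j^\circ-EG_j^\circ)\omega(w)$. Apply Lemma 4 to matrices whose $j$th column is zero, and then apply (2.5) to real and imaginary parts. For every fixed $w$ this gives
$$E\exp\big(n|f(X,w)|^2/(C_\varepsilon a_2^2)\big)\le2 .$$
The relative entropy of the law of $(X,W)$ with respect to that of $(X,N)$ is $E\|\zeta-\zeta_j\|^2/(2\sigma^2)\le Cn$. The inequality $E_{\mu_1} h\le \mathrm{KL}(\mu_1\|\mu_2)+\log E_{\mu_2} e^h$ now yields
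$$nE|f(X,W)|^2/(C_\varepsilon a_2^2)\le Cn+\log2 .\qquad∎$$

### 2.4. Convergence of $n^{-1}\langle\Delta O,GY\rangle$

We prove that, for $O$ as in Lemma 5,

$$\frac1n\langle\Delta O,GY\rangle=\frac bnE\langle\Delta O,QY\rangle+o_P(1).\tag{2.11}$$

By that lemma only the mean has to be computed. Let $\mathcal C_j:\mathcal V\to\mathbb R^p$ be the map $B\mapsto BOe_j$, and let $d_j'$ be its squared Hilbert–Schmidt norm. Then $\sum_jd_j'\le\dim\mathcal V$. Put $w_j=\mathcal C_j\Delta$. Applying (2.7) to each coordinate of $w_j$ gives $E_j\|w_j-E_jw_j\|^2\le C\ell_jd_j'$. By Condition (3),

$$\sum_j(\ell_jd_j')^{1/2}=o(n),\qquad\sum_j(d_jd_j')^{1/2}=O(n).\tag{2.12}$$

We have $\langle\Delta O,GY\rangle=\sum_j\beta_jy_j^TG_jw_j$. Write $\|y_j\|^2=\operatorname{tr}T+(\|y_j\|^2-\operatorname{tr}T)$. Since $\beta_j-\tilde\beta_j$ is bounded, (2.2) gives $E|\beta_j-\tilde\beta_j|^2\|y_j\|^2\le C$. Splitting $w_j$ into $E_jw_j$ and $w_j-E_jw_j$, we obtain

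$$E|(\beta_j-\tilde\beta_j)y_j^TG_jw_j|\le Cn^{-1/2}(E\|w_j\|^2)^{1/2}+C(\ell_jd_j')^{1/2}.$$

These errors sum to $o(n)$. It remains to evaluate $\sum_jE\tilde\beta_j\operatorname{tr}G_j\Omega_j$, where

$$\Omega_j=E_j[w_jy_j^T]=(\omega_j*\gamma)(\zeta-\zeta_j),\qquad\omega_j(w)=E\big[\mathcal C_jF_1(w+\zeta_j)\,y_j^T\big].$$

The variables $X_{1j},\dots,X_{pj}$ are centered and orthonormal. So for any random vector $\xi$, Bessel's inequality gives

$$\|E[\xi y_j^T]\|_F^2\le CE\|\xi-E\xi\|^2.\tag{2.13}$$

Thus $\|\omega_j\|_F\le C(\ell_jd_j')^{1/2}$. Also, $\omega_j(w)$ is the product of $\mathcal C_j$ and an operator whose Hilbert–Schmidt norm is at most $Cd_j^{1/2}$, by (2.13) and (2.8). Hence $\|\omega_j\|_1\le C(d_jd_j')^{1/2}$.

By Lemma 6, (2.2), (2.3) and (2.12), we may replace $G_j$ by $Q$ and $\tilde\beta_j$ by $b$ at total cost $o(n)$. Since $\sum_jE\operatorname{tr}Q\Omega_j=E\langle\Delta O,QY\rangle$, (2.11) follows.

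### 2.5. Convergence of $u^T\underline Gu'$ and $v^TGv'$

Let $u,u',v,v'$ be as in Lemma 5, and put $a=E[Y^TQv]$ and $a'=E[Y^TQv']$. We prove

$$u^T\underline Gu'=-b\,u^Tu'+o_P(1),\qquad v^TGv'=E[v^TQv']-\frac bna^Ta'+o_P(1).\tag{2.14}$$

When $v=v'$ is the mean of the $y_j$, the second formula reduces to (2.52) of [11]. Again only means have to be computed. First,

$$\frac1nu^TY^TGYu'=\sum_ju_ju_j'(1-\beta_j)+\frac1n\sum_ju_j\beta_jy_j^TG_jY_ju'.$$

In the mean of the last sum we may replace $\beta_j$ by $\beta_j-\tilde\beta_j$. That mean is therefore $O(n^{-1}\sum_j|u_j|)=o(1)$. The first formula follows from (2.3).

For the second, put $\mathring v_j=v-E_jv$. Then $\|\mathring v_j\|\le C$ and $E_j\|\mathring v_j\|^2\le Cd_j/n$. In particular $|a_j|=|Ey_j^TQ\mathring v_j|\le Cd_j^{1/2}$. We claim that

$$\sum_jE|y_j^TG_j\mathring v_j-a_j|^2=o(n),\qquad\sum_jE|y_j^TQ\mathring v_j-a_j|^2=o(n).\tag{2.15}$$

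Let $\Omega_j=E_j[vy_j^T]$. We prove the first estimate in three steps. The second has the same proof with Step 2 omitted.

*Step 1.* We have
$$\partial_{kj}(y_j^TG_j\mathring v_j)=y_j^TG_j\partial_{kj}v+(X_{kj}'-X_{kj})t_k^TG_j\mathring v_j^{(k,j)}.$$
Use (2.7) for the first term, and exchange $X_{kj}$ with $X'_{kj}$ in the second. The Efron–Stein inequality within column $j$ gives
$$E|y_j^TG_j\mathring v_j-\operatorname{tr}G_j\Omega_j|^2\le C\ell_j+CE\big[\max_k(X'_{kj}-X_{kj})^2\|\mathring v_j\|^2\big]\le C\ell_j+o(1)d_j^{1/2}.$$
The last bound uses $E\max_k(X'_{kj}-X_{kj})^4=o(n)$ and $E\|\mathring v_j\|^4\le Cd_j/n$. The sum over $j$ is $o(n)$.

*Step 2.* As in Section 2.4, $\Omega_j$ has the form required in Lemma 6. By (2.13) the Frobenius bound is $C(d_j/n)^{1/2}$, and so the trace norm bound is $Cd_j^{1/2}$. Hence $\sum_jE|\operatorname{tr}(G_j-Q)\Omega_j|^2=o(n)$.

*Step 3.* The variable $\operatorname{tr}Q\Omega_j$ has mean $a_j$ and equals $(\varphi*\gamma)(\zeta-\zeta_j)$, where
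$$\varphi(w)=n^{-1/2}E\big[y_j^TQF_1(w+\zeta_j)u\big].$$
Let a dot denote the derivative in a fixed unit direction. Then $\dot F_1=\dot F_0*\gamma$ and $\|\dot F_0\|_F\le L$ almost everywhere. Lemma 3, summed over the coordinates of $\dot F_0$, and the Efron–Stein inequality give
$$E\|\dot F_1(w+\zeta_j)-E\dot F_1(w+\zeta_j)\|_F^2\le C\ell_j .$$
Since $Ey_j=0$, it follows that $|\dot\varphi|\le C\ell_j^{1/2}$. Now apply Lemma 3 to $\varphi$, together with the Gaussian Poincaré and Efron–Stein inequalities. This gives $\operatorname{Var}\operatorname{tr}Q\Omega_j\le C\ell_j$ and completes the proof of (2.15).

By (2.1),

$$Ev^T(G-Q)v'=bEv^TQTGv'-\frac1n\sum_jE\beta_j(y_j^TQv)(y_j^TG_jv').$$

Put $\xi_j=y_j^TQE_jv$ and $\xi_j'=y_j^TG_jE_jv'$. These variables are centered and have bounded fourth moments. By (2.15), its analogue for $v'$, and the bound $\|a\|^2+\|a'\|^2\le Cn$, we may replace the two factors in the sum by $\xi_j+a_j$ and $\xi_j'+a_j'$. By Hölder's inequality and (2.3), we may then replace $\beta_j$ by $b$. Finally, by (2.1),

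$$E\xi_j\xi_j'=E(E_jv)^TQTG_jE_jv'=Ev^TQTGv'+O\big(n^{-1}+(d_j/n)^{1/2}\big).$$

The terms $bEv^TQTGv'$ cancel, leaving $-\frac bna^Ta'+o(1)$. This proves (2.14).

### 2.6. Uniform convergence of $\operatorname{tr}(\mathcal G[B])^2$

Let $\mathcal U$ be a nonrandom space of dimension $O(n)$, let $\varepsilon_n\to0$, and put
$$\mathcal B=\{B\in\mathcal U:\|B\|_F\le C\sqrt n,\ \|B\|\le\varepsilon_n\sqrt n\}.$$
We prove

$$\sup_{B\in\mathcal B}\Big|\operatorname{tr}(\mathcal G[B])^2+\frac{2b}n\operatorname{tr}B^TQB\Big|\xrightarrow{\text{i.p.}}0.\tag{2.16}$$

Truncation changes the supremum by at most $C\|\mathcal G-\mathcal G^\circ\|$. By (2.10) we may assume that the entries are bounded.

Fix $B\in\mathcal B$, and put $w_j=Be_j$ and $\Gamma=(YB^T+BY^T)/n$. Block multiplication gives

$$\frac12\operatorname{tr}(\mathcal G[B])^2=\frac1n\sum_jw_j^TG\Gamma Gy_j-\frac1n\operatorname{tr}B^TGB .$$

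Let $M_j=G_j(Y_jB^T+BY_j^T)G_j/n$, so that $\|M_j\|_F\le C$. By (2.1),

$$w_j^TG\Gamma Gy_j=(1-\beta_j)w_j^TGw_j+\frac{\beta_j^2}n(w_j^TG_jy_j)^2+\beta_jw_j^TM_jy_j-\frac{\beta_j^2}n(w_j^TG_jy_j)(y_j^TM_jy_j).$$

The second term has mean $O(\|w_j\|^2/n)$. The last two have means $O(n^{-1/2}\|w_j\|)$ by (2.2), after replacing $\beta_j$ by $\beta_j-\tilde\beta_j$ in the third. With (2.3) we obtain, uniformly in $B$,
$$E\operatorname{tr}(\mathcal G[B])^2=-\frac{2b}n\operatorname{tr}B^TQB+o(1).$$

For the fluctuation, write
$$\partial_\alpha\operatorname{tr}(\mathcal G[B])^2=2\operatorname{tr}\big([B]\mathcal G[B]\partial_\alpha\mathcal G\big)+\operatorname{tr}([B]\partial_\alpha\mathcal G)^2 .$$
Since $\|[B]\mathcal G[B]\|_F\le C\varepsilon_n$, Lemma 4 bounds the sum of squares of the first term by $C\varepsilon_n^2/n$. By (2.9), the sum of squares of the second is at most
$$\frac C{n^2}\sum_{k,j}\big(\|[B]\mathcal Gt_k\|^4+\|[B]\mathcal Ge_j\|^4\big)\le\frac{C\varepsilon_n^2}n .$$
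By (2.5), a deviation larger than $t$ has probability at most $4\exp(-nt^2/(C\varepsilon_n^2))$.

The set $\mathcal B$ has a $t\sqrt n$-net of cardinality at most $e^{C_tn}$. The expression in (2.16) is $Cn^{-1/2}$-Lipschitz on $\mathcal B$. A union bound over the net proves (2.16).

### 2.7. Convergence of the ratio of determinants

It suffices to prove (1.7) along a further subsequence of any given subsequence. Let $\lambda_{n1}\ge\lambda_{n2}\ge\cdots$ be the eigenvalues of $\Sigma$. Their sum is bounded, so we may assume that $\lambda_{ni}\to\lambda_i$ for each $i$, with $\sum_i\lambda_i<\infty$. Choose $r_n\to\infty$ so slowly that $\sum_{i\le r_n}|\lambda_{ni}-\lambda_i|\to0$.

Fix $r$. Let the columns of $U$ be the first $r$ orthonormal eigenvectors of $\Sigma$, and let $\Pi$ project onto the eigenvectors of index above $r_n$. Put $\Delta_1=\Delta UU^T$ and $\Delta_2=\Delta\Pi$. Then
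$$\limsup_n\frac1nE\|\Delta-\Delta_1-\Delta_2\|_F^2\le\sum_{i>r}\lambda_i .$$
Both $\Delta$ and $\Delta_1+\Delta_2$ lie in $\mathcal V+\mathcal V(UU^T+\Pi)$, whose dimension is at most $2\dim\mathcal V$. By Lemma 2 it is enough to show, for each fixed $r$, that

$$\rho(\Delta_1+\Delta_2)-\det\big(I+K(\Delta_1+\Delta_2)\big)\xrightarrow{\text{i.p.}}0.\tag{2.17}$$

Since $\|\Pi\Sigma\Pi\|\le C/r_n$, Lemma 5 gives $\|[\Delta_2]\|\to0$ in probability. With probability tending to one we can therefore factor
$$\rho(\Delta_1+\Delta_2)=\det(I-\mathcal G[\Delta_2])\det\big(I-(I-\mathcal G[\Delta_2])^{-1}\mathcal G[\Delta_1]\big).$$
The second factor is $\rho(\Delta_1)+o_P(1)$, because $[\Delta_1]$ has bounded trace norm. For the first factor use the logarithmic series. Its terms of order three and higher sum to $O(\|[\Delta_2]\|)$. By (2.11), (2.16) and Lemma 5,

$$-\operatorname{tr}\mathcal G[\Delta_2]-\tfrac12\operatorname{tr}(\mathcal G[\Delta_2])^2=\frac bnE\operatorname{tr}\big(\Delta_2^TQ\Delta_2-2Y^TQ\Delta_2\big)+o_P(1)=\operatorname{tr}K(\Delta_2)+o_P(1).$$

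Thus $\rho(\Delta_1+\Delta_2)=e^{\operatorname{tr}K(\Delta_2)}\rho(\Delta_1)+o_P(1)$.

On the nonrandom side let $\tilde K=K(\Delta_1+\Delta_2)-K(\Delta_1)$. By Lemma 2, $\|\tilde K\|_1\le C$. Every term of $\tilde K$ contains $\Delta_2$, so the Cauchy–Schwarz inequality gives $\|\tilde K\|\le C\|\Pi\Sigma\Pi\|^{1/2}\to0$. Also $\operatorname{tr}\tilde K=\operatorname{tr}K(\Delta_2)$, because $\Delta_2\Delta_1^T=0$. The same factorization yields
$$\det\big(I+K(\Delta_1+\Delta_2)\big)=e^{\operatorname{tr}K(\Delta_2)}\det(I+K(\Delta_1))+o(1).$$

It remains to compare the factors involving $\Delta_1$. We reduce them to determinants of order $2r$, as is usual for low rank perturbations [3]. Put
$$V=\Delta U/\sqrt n,\qquad A=n^{-1/2}E[Y^TQV],\qquad W=E[V^TQV].$$
These matrices have bounded norms. By Sylvester's identity, (2.11) with $O=uu'^T$, and (2.14),

$$\rho(\Delta_1)=\det\begin{pmatrix}I-U^TY^TGV/\sqrt n&-U^T\underline GU\\-V^TGV&I-V^TGYU/\sqrt n\end{pmatrix}=\det\begin{pmatrix}I-bU^TA&bI\\bA^TA-W&I-bA^TU\end{pmatrix}+o_P(1).$$

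On the other hand,
$$K(\Delta_1)=b\,(UWU^T-AU^T-UA^T)=b\begin{pmatrix}-A&U\end{pmatrix}\begin{pmatrix}U^T\\WU^T-A^T\end{pmatrix}.$$
Sylvester's identity gives
$$\det(I+K(\Delta_1))=\det\begin{pmatrix}I-bU^TA&bI\\bA^TA-bWU^TA&I+bW-bA^TU\end{pmatrix}.$$
Subtracting $W$ times the first block row from the second produces the matrix found for $\rho(\Delta_1)$. This proves (2.17), and hence (1.7).

### 2.8. Passage to test functions

We return to the original $\Delta$ and let $z$ vary over a bounded subset of $\mathbb C^+$. Write $K=K(\Delta)$. Since $\Im R\le0$, (1.5) shows that $I+K$ is invertible, with $\|(I+K)^{-1}\|\le1/(|m|\eta)$. By (1.1), $1/|m|\le C/\eta$. Lemma 2 and Cauchy's estimate bound $\|K\|_1$ and $\|dK/dz\|_1$ polynomially in $1/\eta$. Therefore

$$|D_n'/D_n|=\big|\operatorname{tr}(I+K)^{-1}dK/dz\big|\le C\eta^{-C}.\tag{2.18}$$

Also $1/D_n=\det(I-(I+K)^{-1}K)$ is bounded for each fixed $z$.

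For $|z|$ beyond a fixed constant, $K$ is analytic, is real on the real axis, and satisfies $\|K\|_1\le C/|z|$. So $D_n'/D_n$ is analytic off a fixed interval and real on the remaining part of the real axis.

With $\hat{\mathcal G}$ built from $\hat Y$, we have $\hat{\mathcal G}-\mathcal G=\mathcal G[\Delta]\mathcal G+\mathcal G[\Delta]\hat{\mathcal G}[\Delta]\mathcal G$. Taking the trace of the upper left block gives
$$\operatorname{tr}(\hat S-zI)^{-1}-\operatorname{tr}G=\frac2n\langle\Delta,G^2Y\rangle+O\big(\eta^{-3}\|\Delta\|_F^2/n\big).$$
Since $G^2Y=d(GY)/dz$, Lemma 1 and Cauchy's estimate give $E\|\mathcal P(G^2Y)\|_F^2\le Cn\eta^{-C}$. Hence the analytic function
$$\chi_n(z)=\operatorname{tr}(\hat S-zI)^{-1}-\operatorname{tr}G+\frac{D_n'}{D_n}=-\frac d{dz}\log\frac{\rho(\Delta)}{D_n}$$
satisfies $E|\chi_n(z)|\le C\eta^{-C}$.

In particular $(\chi_n)$ is tight in the space of analytic functions on $\mathbb C^+$. By (1.7), any weak limit $\chi$ satisfies $\exp\int_{i}^z\chi=1$ for all $z$, so $\chi=0$. Thus $\chi_n\to0$ locally uniformly, in probability.

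We finish with the Helffer–Sjöstrand formula [6], as in [10]. A function $g\in C_c^\infty(\mathbb R)$ has a compactly supported extension $\tilde g$ with $\bar\partial\tilde g=O(\eta^s)$, for any prescribed $s$. If $\chi$ is analytic in $\mathbb C^+$ and grows at most polynomially at the real axis, then for large $s$ Stokes' formula gives
$$\lim_{\eta\downarrow0}\int g(x)\chi(x+i\eta)\,dx=2i\int_{\mathbb C^+}\bar\partial\tilde g\,\chi\,dx\,d\eta .$$
With (2.18), this shows that $\delta_n(g)$ exists and is bounded in $n$. The support of $\delta_n$ lies in the fixed interval found above.

The left side of (1.8) equals $\pi^{-1}\Im\big(2i\int_{\mathbb C^+}\bar\partial\tilde g\,\chi_n\big)$. The region $\eta<\varepsilon$ contributes $O(\varepsilon)$ in mean, and the remaining region contributes $o_P(1)$. This proves (1.8) for compactly supported $g$. The general case follows by a cutoff, since $\|S\|$ and $\|\hat S\|$ are bounded in probability.

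Part (b) follows from (1.8), the theorem of [2, 12] quoted in the Introduction, and Slutsky's theorem. ∎

We record two consequences for later use. If two sequences of the form (1.5), each satisfying the conditions of Theorem 1, differ by $o(1)$ pointwise, then their corrections differ by $o(1)$ for every smooth $g$. This is the argument above with a nonrandom $\chi_n$. Also, the contour formula for $\delta_n$ gives, for large $|z|$,

$$\log D_n(z)=-\sum_{s\ge1}\frac{\delta_n(x^s)}{sz^s}.\tag{2.19}$$

## 3. Proof of Theorem 2 and Corollary 1

Condition (3) holds because $\ell_j=1/n$. Put $P=n^{-1}\mathbf 1\mathbf 1^T$ and $d=\bar s-\hat\mu$, so that $\hat Y=Y(I-P)+d\mathbf 1^T$. The columns of $\hat Y$ are exchangeable. Hence $E[\hat Y^TR\hat Y]$ commutes with all permutation matrices, and so with $P$. It follows that
$$\frac1nE[\hat Y^TR\hat Y]=\frac{\operatorname{tr}TR}n(I-P)+E[d^TRd]\,P .$$
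Formula (1.9) now follows from (1.1).

Thus $D_n/(-z\underline m_n)=1-z^{-1}E[d^TRd]$. If $E\|d\|^2\to0$, this ratio tends to one, and so $\delta_n(g)-\delta_n^0(g)\to0$ for all smooth $g$. Conversely, (2.19) gives $\delta_n(x)-\delta_n^0(x)=E\|d\|^2$. This proves Theorem 2.

In Corollary 1 the hypothesis implies $E\|\Delta-\mathcal P\psi(Y)\|_F^2=o(n)$. Approximate $\psi$ in $L^2$ of the law of $X_{11}$ by a centered Lipschitz function. Then (2.4) gives Condition (4). Finally, $E\|d\|^2\to c\nu$, $R=(1+\underline m_n)^{-1}I$ and $c\underline m/(1+\underline m)=1+z\underline m$. Substitution in (1.9) gives the stated limit. ∎

## 4. Proof of Theorem 3

Here $\Delta=\mathcal PY$ is itself a score, and $E\|\Delta\|_F^2=\sum_iT_{ii}\operatorname{rank}P_i=O(n)$. So (4) holds. The rows of $Y$ satisfy $E[Y_{i\cdot}^TY_{l\cdot}]=T_{il}I_n$. Therefore
$$E[\hat Y^TR\hat Y]=\sum_{i,l}R_{il}T_{il}(I-P_i)(I-P_l),$$
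and (1.10) follows from (1.1). When all $P_i$ equal one projection of rank $k$, it reduces to $(-z\underline m_n)^k$.

Clearly (i) implies (ii). To derive (iii) from (ii), put
$$K_0=-\frac1n\sum_iT_{ii}P_i,\qquad K_1=\frac1n\sum_{i,l}T_{il}^2(P_iP_l-P_i-P_l).$$
As $z\to\infty$ we have $m=-1/z+O(z^{-2})$ and $mR=mI-m^2T+O(z^{-3})$. Hence
$$\log D_n=m\operatorname{tr}K_0-m^2\big(\operatorname{tr}K_1+\tfrac12\operatorname{tr}K_0^2\big)+O(z^{-3}).$$
Subtract the same expansion for a common design, using $\operatorname{tr}P_iP_l=k-\frac12\|P_i-P_l\|_F^2$. By (2.19),
$$\delta_n(x^2)-k\delta_n^0(x^2)=-\sum_{i,l}\Big(\frac{T_{il}^2}n+\frac{T_{ii}T_{ll}}{2n^2}\Big)\|P_i-P_l\|_F^2 .$$
All summands are non-negative, so (ii) implies (iii).

Now assume (iii). Choose $l_0$ to minimize $n^{-1}\sum_iT_{ii}\|P_i-P_l\|_F^2$ over $l$, and call the minimum $\varepsilon_n$. Since $\varepsilon_n\le2k\operatorname{tr}T/n$,
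$$\varepsilon_n^2\le2k\,\varepsilon_n\frac{\operatorname{tr}T}n\le\frac{2k}{n^2}\sum_{i,l}T_{ii}T_{ll}\|P_i-P_l\|_F^2\to0 .$$
Thus $E\|\mathcal PY-YP_{l_0}\|_F^2=n\varepsilon_n=o(n)$. Both matrices lie in a nonrandom space of dimension at most $2kp$. Lemma 2 gives $D_n-(-z\underline m_n)^k\to0$, and (i) follows from the observation at the end of Section 2.8. ∎

## References

[1] Z. D. Bai, H. Q. Li and G. M. Pan. Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. *Bernoulli* **25** (2019) 1838–1869.

[2] Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** (2004) 553–605.

[3] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111** (2012) 120–135.

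[4] P. J. Bickel. Some contributions to the theory of order statistics. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** (1967) 575–591.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford Univ. Press, 2013.

[6] E. B. Davies. *Spectral Theory and Differential Operators*. Cambridge Univ. Press, 1995.

[7] J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* **42** (1971) 1957–1961.

[8] Z. Huang, Z. Li and J. Yao. Unified and robust Lagrange multiplier type tests for cross-sectional independence in large panel data models. arXiv:2302.14387.

[9] W. Li, Q. Wang, J. Yao and W. Zhou. On eigenvalues of a high-dimensional spatial-sign covariance matrix. arXiv:1901.10549.

[10] J. Najim and J. Yao. Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26** (2016) 1837–1887.

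[11] G. M. Pan. Comparison between two types of large sample covariance matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **50** (2014) 655–677.

[12] G. M. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18** (2008) 1232–1270.

[13] M. H. Pesaran, A. Ullah and T. Yamagata. A bias-adjusted LM test of error cross-section independence. *Econom. J.* **11** (2008) 105–127.

[14] J. Ren, X. Han, Q. Yang and Y. Chen. Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.

[15] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66** (2020) 302–323.

[16] J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55** (1995) 331–339.

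[17] B. Simon. *Trace Ideals and Their Applications*, 2nd edition. Amer. Math. Soc., 2005.

[18] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** (1988) 509–521.

[19] S. Zheng, Z. D. Bai and J. Yao. Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* **43** (2015) 546–591.
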